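\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\H{{\mathcal H}}
\def\K{{\mathcal K}}
\def\N{{\mathcal N}}
\def\B{{\mathcal B}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Outperformance Portfolio Optimization and the Worst-Case Gap\\ between Pure and Randomized Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing the probability of beating a benchmark is a composite testing problem over \emph{pure} tests, whereas convex duality computes the value over \emph{randomized} tests. We determine, up to universal constants, the largest possible gap between the two when the hypotheses have mass at most one, atoms of mass at most $\delta$, and total variation covering numbers at most $N(\eps)$. Measured jointly in level and power, this worst-case gap is an explicit entropy integral, for every $\delta$ and every $N$. When $N(\eps)$ grows like $\eps^{-d}$, it has order $\delta^{(d+2)/(2d+2)}$. A conditional form of the result contains the equivalence theorem of Leung, Song and Yang. We deduce a bound on the duality gap of the outperformance problem with several priors. For capital comparable to the super-hedging price, this bound is attained up to a constant in suitable binomial markets.
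\end{abstract}

\section{Introduction}
A manager who is judged against a benchmark $F$ may wish to maximize the probability $\P\{X^{x,\pi}_T\ge F\}$ over trading strategies $\pi$ with initial capital $x$. F\"ollmer and Leukert \cite{FL99} observed that this amounts to choosing a success event, that is, a pure test, subject to one budget constraint for each martingale measure. That problem is not convex. Its relaxation to randomized tests is convex and has a well-developed duality theory \cite{CK01,RK10}. It is therefore important to compare the pure value $V_1(x)$ with the randomized value $V(x)$.

Leung, Song and Yang \cite[Theorem 2.10]{LSY13} proved that $V_1=V$ in three situations: both hypotheses are simple and the space is atomless; there is a continuous random variable independent of all the hypotheses; or the Neyman--Pearson tie set is null. They also showed that equality can fail. Their theorem gives no estimate in that case, which is common for discrete observations and tree models. We ask:
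\begin{enumerate}
\item[(Q)] How large can the gap between pure and randomized testing be, given the size of the atoms and the complexity of the hypotheses?
\end{enumerate}

Theorem~\ref{thm:main} answers (Q) up to universal constants. Suppose that the hypotheses are measures of mass at most one whose atoms weigh at most $\delta$, and that $N(\eps)$ total variation balls of radius $\eps$ cover them. Set
\begin{equation}\label{eq:J}
J(\delta,N):=\int_0^1\min\bigg\{1,\ \sqrt{\frac{\delta}{\eps}\,\log_+\frac{e\,\delta N(\eps)}{\eps}}\ \bigg\}\,d\eps ,
\end{equation}
where $\log_+=\max\{\log,0\}$ and the integrand is $1$ wherever $N(\eps)=\infty$. Then $V_1(x+\Delta)\ge V(x)-\Delta$ for all $x>0$ and all $\Delta>CJ(\delta,N)$. Conversely, for \emph{every} $\delta$ and $N$, some problem of this kind has $V_1(x+cJ)\le V(x)-cJ$ at a level $x\in[1/4,1/2]$. For the upper bound it is enough to control conditional laws given arbitrary side information, and only on the tie set. In this form the theorem contains all three cases of \cite{LSY13}; see Remark~\ref{rem:LSY}.

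Several special cases are known. For finitely many atomless measures there is no gap, by the theorems of Lyapunov and of Dvoretzky, Wald and Wolfowitz \cite{DWW51}; conditional versions are in \cite{DE76,JN17}. Approximation extends the equality of values to totally bounded atomless families, as in Uhl \cite{Uhl69}. Elton and Hill \cite{EH87} and Allaart \cite{All99} allowed atoms, for a finite number $m$ of measures. In that setting an error $O(\delta\sqrt m)$ for each measure follows from Spencer's theorem \cite{Spe85} and the rounding argument of \cite{LSV86}. These bounds deteriorate with $m$, while composite hypotheses are usually infinite.

For infinite families, the closest work is in discrepancy theory. Matou\v sek \cite{Mat95} and Mendelson \cite{Men11} combined chaining with partial coloring. In particular, \cite[Section 3]{Men11} bounds the error of one partial coloring by an entropy integral in which, as in \eqref{eq:J}, the covering number is divided by a number of points. A full coloring is obtained there by adding the errors of successive rounds, so one scale may be paid for many times. We pay for each scale only once, by carrying a weighted potential through all the rounds. The one-step tools for this, Lemmas~\ref{lem:barrier} and \ref{lem:descent}, are adapted from Bansal, Laddha and Vempala \cite{BLV22}. Our contribution is the resulting bound \eqref{eq:J} and a construction that matches it for every $\delta$ and $N$.

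Section~\ref{sec:test} treats the testing problem. Section~\ref{sec:fin} applies the result to outperformance under several priors, an extension proposed in \cite[Section 4]{LSY13}. Section~\ref{sec:concl} concludes, and the Appendix contains the examples that prove sharpness.

\section{Composite Hypothesis Testing with Atoms}\label{sec:test}
Let $(\Omega,\F,\P)$ be a probability space. Write $\mathcal X$ for the random variables with values in $[0,1]$, and $\mathcal I$ for the indicators $I_A$, $A\in\F$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{assumption}\label{a:1}
$\G$ and $\H$ are non-empty families of non-negative random variables, and $\E[f]\le1$ for all $f\in\G\cup\H$.
\end{assumption}
This assumption is in force throughout; any two $L^1$-bounded families satisfy it after scaling. For $x>0$, let $\mathcal X_x:=\{X\in\mathcal X:\E[HX]\le x\text{ for all }H\in\H\}$ and
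\[
V(x):=\sup_{X\in\mathcal X_x}\inf_{G\in\G}\E[GX],\qquad
V_1(x):=\sup_{X\in\mathcal X_x\cap\mathcal I}\inf_{G\in\G}\E[GX].
\]
The first supremum is attained, because $\mathcal X_x$ is weak$^*$ compact in $L^\infty$ and the objective is upper semicontinuous. Neither value changes when $\G$ and $\H$ are replaced by their convex hulls. We therefore do not assume convexity, and one may work with small generating families.

\subsection{Atom Size and Entropy}
A \emph{profile} is a non-increasing function $N:(0,1)\to\{1,2,\dots\}\cup\{\infty\}$. Let $\K$ be a non-empty family of measures of mass at most one on a measurable space $(E,\mathcal E)$. We use the total variation norm $\|\cdot\|$, which is the $L^1$ norm on densities, and write $\mu(\varphi)=\int\varphi\,d\mu$. For $\delta\in[0,1]$, we say that $\K$ has \emph{type} $(\delta,N)$ if
\begin{itemize}
\item every atom of every $\mu\in\K$ has $\mu$-mass at most $\delta$;
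\item for each $\eps\in(0,1)$, $\K$ is covered by at most $N(\eps)$ closed balls of radius $\eps$ centered in $\K$ (no condition if $N(\eps)=\infty$).
\end{itemize}
The centers form an \emph{$\eps$-net}. For $\eps\ge1$ we set $N(\eps)=1$ and use the zero measure as the net. With $\chi:=\inf\{\eps>0:N(\eps)<\infty\}$, we have
\begin{equation}\label{eq:chi}
J(\delta,N)\ge J(0,N)=\chi .
\end{equation}

For $\delta>0$ we need a dyadic form of $J$. Put $N_k:=N(2^k\delta)$, and let $k_1$ be the least integer $k\ge0$ with $N_k\le2^k$. For $0\le k<k_1$ we have $2^k\delta<1$, and we define
\begin{equation}\label{eq:dyadic}
\ell_k:=\log\frac{N_k}{2^k}\in(0,\infty],\qquad
h_k:=\min\Big\{2^k,\sqrt{2^k(1+\ell_k)}\Big\},\qquad
\Sigma:=1+\sum_{0\le k<k_1}h_k .
\end{equation}
Since $2^{k/2}\le h_k\le2^k$, it follows that
\begin{equation}\label{eq:aux}
2^{(k_1-1)/2}\le\Sigma\le2^{k_1},\qquad
\sum_{0\le k<k_1}\sqrt{2^k(k_1-k)}\le C2^{k_1/2}\le C\Sigma .
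\end{equation}

\begin{lemma}\label{lem:dyadic}
If $\delta>0$, then $\delta\Sigma/2\le J(\delta,N)\le4\delta\Sigma$.
\end{lemma}
\begin{proof}
The integrand $\psi$ of \eqref{eq:J} is non-increasing and equals $1$ on $(0,\delta)$. Moreover, $\psi(2^k\delta)=2^{-k}h_k$ for $k<k_1$. Integration over $(0,\delta/2]$ and the intervals $(2^{k-1}\delta,2^k\delta]$ gives the lower bound. In the same way, the range $\eps<2^{k_1}\delta$ contributes at most $\delta\Sigma$. For $\eps\ge2^{k_1}\delta$ we have $N(\eps)\le2^{k_1}$. Hence $\psi(\eps)\le2^{-k_1/2}$ there, and $\psi(\eps)=0$ once $\eps\ge e2^{k_1}\delta$. By \eqref{eq:aux}, this range contributes at most $(e-1)2^{k_1/2}\delta\le3\delta\Sigma$.
\end{proof}

\subsection{Rounding a Randomized Test}
On $n\ge1$ atoms, a test is a point $y\in[0,1]^n$. We call a coordinate \emph{fractional} if it lies in $(0,1)$. A \emph{barrier} is a concave function of the form
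\[
u(y)=\alpha+\sum_{j=1}^n\big(b_jy_j+4b_j^2y_j(1-y_j)\big),\qquad \alpha\in\R,\quad |b_j|\le1/4 .
\]
The quadratic correction, the separate treatment of large entries, and the trace argument below follow \cite{BLV22}; see also \cite{BG17}. Moving parallel to the tight constraints is the device of Lovett and Meka \cite{LM15}.

\begin{lemma}\label{lem:barrier}
Let $\sigma,L>0$, $z\in[0,1]^n$, and $a\in\R^n$ with $\|a\|_2\le\sigma$. There is a barrier $u=u[a,z,\sigma,L]$ with $u(z)=-L$ such that, for $y\in[0,1]^n$,
\[
u(y)\le0\quad\Longrightarrow\quad a\cdot(y-z)\le6\sigma\sqrt L .
\]
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt L/\sigma$. Put $b_j=\lambda a_j$ if $|\lambda a_j|\le1/4$, and $b_j=0$ otherwise. Choose $\alpha$ so that $u(z)=-L$. If $u(y)\le0$, then
\[
L\ge u(y)-u(z)\ge b\cdot(y-z)-\|b\|_2^2\ge b\cdot(y-z)-L .
\]
Also $\|\lambda a-b\|_1\le4\lambda^2\|a\|_2^2\le4L$. Therefore $\lambda a\cdot(y-z)\le6L$.
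\end{proof}

\begin{lemma}\label{lem:descent}
Let $u_1,\dots,u_m$ be barriers with weights $w_i\ge w>0$, and define the potential $\Phi:=\sum_iw_ie^{u_i}$. Suppose that $z\in[0,1]^n$ satisfies $u_i(z)\le0$ for all $i$. Then there is $y\in[0,1]^n$, equal to $z$ at the non-fractional coordinates of $z$, such that $u_i(y)\le0$ for all $i$, $\Phi(y)\le\Phi(z)$, and $y$ has at most $2\Phi(z)/w$ fractional coordinates.
\end{lemma}
\begin{proof}
Minimize $\Phi$ over the compact set of points of the cube that keep the non-fractional coordinates of $z$ and satisfy all the inequalities $u_i\le0$. Among the minimizers, choose $y$ whose set $U$ of fractional coordinates has the least size. Let $\mathcal T=\{i:u_i(y)=0\}$. Since $w|\mathcal T|\le\Phi(y)\le\Phi(z)$, it suffices to prove that $|U|\le2|\mathcal T|$.

Suppose that $|U|>2|\mathcal T|$, and let $b_{ij}$ be the coefficients of $u_i$. The Hessian of $\Phi$ at $y$ in the coordinates $U$ is $Q-8\Lambda$, where
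\[
Q=\sum_iw_ie^{u_i(y)}\nabla u_i(y)\nabla u_i(y)^\top,\qquad
\Lambda=\operatorname{diag}\Big(\sum_iw_ie^{u_i(y)}b_{ij}^2\Big)_{j\in U}.
\]
Each $\Lambda_{jj}$ is positive. Otherwise no barrier would depend on $y_j$, and setting $y_j=0$ would reduce $U$. Since $|\partial_ju_i|\le2|b_{ij}|$ on the cube, we have $Q_{jj}\le4\Lambda_{jj}$. The positive semidefinite matrix $\Lambda^{-1/2}Q\Lambda^{-1/2}$ thus has trace at most $4|U|$, so at most $|U|/2$ of its eigenvalues are $8$ or more.

Consequently, the Hessian is negative definite on a subspace of $\R^U$ of dimension at least $|U|/2>|\mathcal T|$. This subspace contains $v\ne0$ with $\nabla u_i(y)\cdot v=0$ for all $i\in\mathcal T$. For small $t>0$, both points $y\pm tv$ are feasible, by concavity for $i\in\mathcal T$ and by continuity for the other $i$. But $\Phi(y+tv)+\Phi(y-tv)<2\Phi(y)$ for small $t>0$, a contradiction.
\end{proof}

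The potential does not increase in Lemma~\ref{lem:descent}. A barrier can therefore be kept through many applications of the lemma without any accumulation of its error. This is the key to the next result.

\begin{proposition}\label{prop:chain}
Let $0\le k_0\le k_1$ be integers, and let $\N_{k_0},\dots,\N_{k_1}$ be non-empty subsets of $[0,1]^n$ with $|\N_{k_1}|\le2^{k_1}$. For $k_0\le k<k_1$, suppose that $|\N_k|\le2^ke^{\ell_k}$ with $0\le\ell_k<\infty$, and that every $f\in\N_k$ has a parent $f'\in\N_{k+1}$ with $\|f-f'\|_1\le2^{k+1}$. Put $L_k:=\ell_k+k_1-k$. Then for every $p\in[0,1]^n$ there is $s\in\{0,1\}^n$ with
\[
\max_{f\in\N_{k_0}}|f\cdot(s-p)|\le12\cdot2^{k_0}+38\sum_{k_0\le k<k_1}\sqrt{2^kL_k}.
\]
\end{proposition}
\begin{proof}
Set $y^{k_1+1}=p$. We run rounds $k=k_1,k_1-1,\dots,k_0$. Round $k$ produces $y^k$ from $y^{k+1}$ by Lemma~\ref{lem:descent}, using two groups of barriers.
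\begin{enumerate}
\item \emph{Link barriers.} For every level $k_0\le l<k$ and every $f\in\N_l$, we use $u[\pm(f-f'),p,2^{(l+1)/2},L_l]$, with weight $2^{-l}$. These are well defined because $\|f-f'\|_2^2\le\|f-f'\|_1\le2^{l+1}$. They are the same functions in every round in which they occur.
\item \emph{Barriers of round $k$.} There are two for each $f\in\N_k$, with weight $2^{-k}$. If $k=k_1$, they are $u[\pm f,p,\sqrt n,1/n]$. If $k<k_1$, they are $u[\pm\tilde f,y^{k+1},\sqrt{24\cdot2^k},L_k]$. Here $\tilde f$ equals $f$ at the fractional coordinates of $y^{k+1}$ and vanishes elsewhere.
\end{enumerate}
We show by induction that round $k$ can be carried out and that $y^k$ has at most $12\cdot2^k$ fractional coordinates. For $k<k_1$, the induction hypothesis gives $\|\tilde f\|_2^2\le24\cdot2^k$, so the barriers of round $k$ exist. Every barrier in use is non-positive at $y^{k+1}$: it is either based at that point or was enforced in the preceding round.

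At the start of the first round, the potential is at most $2+2\sum_{l<k_1}e^{-(k_1-l)}$. It does not increase during a round. On passing to a round $k<k_1$, we delete some positive terms and add terms of total value at most $2|\N_k|2^{-k}e^{-L_k}\le2e^{-(k_1-k)}$. Hence the potential never exceeds $2+4/(e-1)<6$. All weights in round $k$ are at least $2^{-k}$, so Lemma~\ref{lem:descent} completes the induction.

Now take $f_{k_0}\in\N_{k_0}$, and let $f_{k+1}$ be the parent of $f_k$. Summation by parts gives
\[
f_{k_0}\cdot(y^{k_0}-p)=f_{k_1}\cdot(y^{k_1}-p)+\sum_{k_0\le k<k_1}\Big[f_k\cdot(y^k-y^{k+1})+(f_k-f_{k+1})\cdot(y^{k+1}-p)\Big].
\]
By Lemma~\ref{lem:barrier}, the first term has absolute value at most $6$. The vector $y^k-y^{k+1}$ is supported on the fractional coordinates of $y^{k+1}$, and the links of level $k$ are enforced in round $k+1$. The $k$th bracket therefore has absolute value at most
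\[
6(\sqrt{24}+\sqrt2)\sqrt{2^kL_k}\le38\sqrt{2^kL_k}.
\]
Finally, moving $y^{k_0}$ to a nearest vertex $s$ costs at most $6\cdot2^{k_0}$.
\end{proof}

To pass to general measures, we use Lyapunov's theorem in the following form \cite{DWW51}. If $\mu_1,\dots,\mu_m$ are finite atomless measures and $\varphi$ is measurable with values in $[0,1]$, then some measurable set $A$ satisfies $\mu_i(A)=\mu_i(\varphi)$ for all $i$.

\begin{proposition}\label{prop:pur}
Let $\K$ have type $(\delta,N)$. For every measurable $\varphi:E\to[0,1]$ and every $\eta>0$, there is $A\in\mathcal E$ such that
\[
\sup_{\mu\in\K}|\mu(A)-\mu(\varphi)|\le CJ(\delta,N)+\eta .
\]
\end{proposition}
\begin{proof}
If $\delta=0$, apply Lyapunov's theorem to a finite $(\chi+\eta)$-net and use \eqref{eq:chi}.

Let $\delta>0$, with the notation of \eqref{eq:dyadic}. Let $k_0$ be the least $k\ge0$ such that $k=k_1$ or $1+\ell_k<2^k$. Since $\ell_k$ is non-increasing, $N_k$ is finite for $k\ge k_0$, and
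\begin{equation}\label{eq:Sigma}
\Sigma=2^{k_0}+\sum_{k_0\le k<k_1}\sqrt{2^k(1+\ell_k)}.
\end{equation}
For $k_0\le k\le k_1$, choose a $2^k\delta$-net with at most $N_k$ elements. Let $\nu$ be the sum of all the measures in these nets. Split $E$ into at most countably many atoms $a_1,a_2,\dots$ of $\nu$ and a part on which $\nu$ is atomless. On the latter part, choose $A$ by Lyapunov's theorem, so that no net measure incurs an error there. Keep finitely many atoms $a_1,\dots,a_n$ such that the others have total $\nu$-mass at most $\delta$, and leave the others out of $A$.

On $a_j$, the function $\varphi$ is $\nu$-a.e.\ equal to a constant $p_j$. Each $a_j$ is an atom or a null set of every net measure $\mu$, so $f_\mu:=(\mu(a_j)/\delta)_{j\le n}$ lies in $[0,1]^n$. Moreover, $\|f_\mu-f_{\mu'}\|_1\le\|\mu-\mu'\|/\delta$. Thus Proposition~\ref{prop:chain} applies to the images of the nets, and we include $a_j$ in $A$ when $s_j=1$. (If $n=0$, this step is omitted.) Every $\mu\in\K$ is within $2^{k_0}\delta$ of the finest net, whence
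\[
|\mu(A)-\mu(\varphi)|\le\delta\Big(1+13\cdot2^{k_0}+38\sum_{k_0\le k<k_1}\sqrt{2^k(\ell_k+k_1-k)}\Big)\le C\delta\Sigma
\]
by \eqref{eq:Sigma} and \eqref{eq:aux}. Lemma~\ref{lem:dyadic} finishes the proof.
\end{proof}

\subsection{On the Gap between Randomized and Pure Testing}
The \emph{canonical family} of the testing problem is $\{f\,d\P:f\in\G\cup\H\}$. It may be large only because of side information, or on a region where the optimal test is already pure. The following notion removes both effects.

Let $D\in\F$. We say that $\K$ \emph{represents $(\G,\H)$ on $D$} if there are a sub-$\sigma$-algebra $\B\subset\F$ and a measurable map $Y:\Omega\to E$ with the following property. For each $f\in\G\cup\H$, the variable $fI_D$ is $\B\vee\sigma(Y)$-measurable, and
\begin{equation}\label{eq:rep}
\E\big[fI_D\,\varphi(\cdot,Y)\big]=\E\Big[\xi_f\int_E\varphi(\cdot,y)\,\kappa_f(\cdot,dy)\Big]
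\end{equation}
for all bounded $\B\otimes\mathcal E$-measurable $\varphi$. Here $\xi_f\ge0$ is $\B$-measurable with $\E[\xi_f]\le1$, and $\kappa_f$ is a $\B$-measurable kernel with $\kappa_f(\omega,\cdot)\in\K$ for all $\omega$. The canonical family always represents the problem on $\Omega$: take $\B$ trivial, $Y$ the identity, and $\xi_f=1$.

\begin{lemma}\label{lem:cond}
Suppose that $\K$ has type $(\delta,N)$ and represents $(\G,\H)$ on $D$. Let $X\in\mathcal X$ be $\{0,1\}$-valued outside $D$. For every $\eta>0$ there is $\bar X\in\mathcal I$ with
\[
\sup_{f\in\G\cup\H}\big|\E[f\bar X]-\E[fX]\big|\le CJ(\delta,N)+\eta .
\]
If $\K$ consists of finitely many atomless measures, the left side can be made zero.
\end{lemma}
\begin{proof}
Write $\E[X\,|\,\B\vee\sigma(Y)]=\varphi(\cdot,Y)$, where $\varphi$ is $\B\otimes\mathcal E$-measurable with values in $[0,1]$. A subscript $\omega$ will denote a section. Given $\Gamma\in\B\otimes\mathcal E$, let $\bar X$ equal $I_\Gamma(\cdot,Y)$ on $D$ and $X$ outside $D$. Since $\E[fI_DX]=\E[fI_D\varphi(\cdot,Y)]$, it suffices by \eqref{eq:rep} to bound $|\mu(\Gamma_\omega)-\mu(\varphi_\omega)|$ uniformly in $\mu\in\K$, for almost every $\omega$.

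Take a finite $(\chi+\eta)$-net. Partition $\Omega$ into finitely many non-empty sets $B_i\in\B$ on which $\omega\mapsto\mu(\varphi_\omega)$ varies by at most $\eta$, for each $\mu$ in the net. Pick $\omega_i\in B_i$. Then $|\mu(\varphi_\omega-\varphi_{\omega_i})|\le\chi+2\eta$ for all $\omega\in B_i$ and all $\mu\in\K$. Let $A_i$ be given by Proposition~\ref{prop:pur} for $\varphi_{\omega_i}$, and put $\Gamma=\bigcup_iB_i\times A_i$. The error is at most $CJ+\chi+3\eta$. By \eqref{eq:chi}, this proves the first assertion.

The second assertion is a case of the conditional Lyapunov theorem \cite{DE76}. We include a proof by the method of Lindenstrauss \cite{Lin66}. Let $\K=\{\mu_1,\dots,\mu_m\}$ and $\nu=\sum_i\mu_i$. Consider the functions $\theta\in L^\infty(\P|_\B\otimes\nu)$ with $0\le\theta\le1$ and $\mu_i(\theta_\omega)=\mu_i(\varphi_\omega)$ a.s.\ for all $i$. They form a non-empty, convex, weak$^*$ compact set, which has an extreme point $\theta$.

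Suppose that $\theta$ is not an indicator. Then there are $\tau,\gamma>0$ such that $\Theta:=\{\tau\le\theta\le1-\tau\}$ satisfies $\nu(\Theta_\omega)>\gamma$ with positive probability. Split $E$ into finitely many cells of $\nu$-mass at most $\gamma/m$. There are distinct cells $E_0,\dots,E_m$ and a non-null $B\in\B$ on which all the numbers $\nu(\Theta_\omega\cap E_l)$ are positive. Gaussian elimination gives a $\B$-measurable unit vector $(v_l(\omega))_{l=0}^m$ in the kernel of the $m\times(m+1)$ matrix $(\mu_i(\Theta_\omega\cap E_l))_{i,l}$. The functions $\theta\pm\tau I_BI_\Theta\sum_lv_lI_{E_l}$ are distinct members of our set, which contradicts extremality. Hence $\theta=I_\Gamma$ for some $\Gamma$, and this $\Gamma$ has error zero.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for every $\delta\in[0,1]$ and every profile $N$, with $J=J(\delta,N)$. In {\rm (i)} and {\rm (ii)}, the pair $(\G,\H)$ satisfies Assumption~\ref{a:1}.
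\begin{enumerate}[{\rm (i)}]
\item Fix $x>0$. Let $D$ be an event outside which some optimal test for $V(x)$ is $\{0,1\}$-valued; the choice $D=\Omega$ is always allowed. If a family $\K$ of type $(\delta,N)$ represents $(\G,\H)$ on $D$, then
\[
V_1(x+\Delta)\ge V(x)-\Delta\qquad\text{for all }\Delta>CJ .
\]
If $\K$ consists of finitely many atomless measures, then a pure test of level $x$ attains $V(x)$.
\item If a family of type $(\delta,N)$ represents $(\G,\H)$ on $\Omega$, in particular if the canonical family has this type, then
\[
0\le V(x)-V_1(x)\le C\Big(1+\frac1x\Big)J\qquad\text{for all }x>0 .
\]
\item There is a problem whose canonical family has type $(\delta,N)$, with $\H=\{1\}$ and with $\G$ a set of probability densities bounded by $2$, such that
\[
V_1(x+cJ)\le V(x)-cJ\qquad\text{for some }x\in[1/4,1/2].
\]
If $\delta>0$, one can take $\G$ finite and $\P$ uniform on a set of $2^T$ points, for some integer $T\ge1$.
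\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lem:cond} applied to the optimal test. For (ii), let $\Delta>CJ$. If $\Delta<x$, then scaling a test shows that $V(x-\Delta)\ge(1-\Delta/x)V(x)$. By (i) at level $x-\Delta$, and since $V\le1$,
\[
V_1(x)\ge V(x-\Delta)-\Delta\ge V(x)-(1+1/x)\Delta .
\]
If $\Delta\ge x$, the last expression is negative, so it is again a lower bound for $V_1(x)$. Now let $\Delta\downarrow CJ$. Part (iii) is proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}\label{rem:LSY}
Part (i) contains Theorem 2.10 of \cite{LSY13}, including the existence of an optimal pure test. Under their condition (C1), the canonical family consists of at most two atomless measures. Under (C2), let $Y$ be the independent continuous variable, and take $\B=\sigma(\G\cup\H)$, $\xi_f=f$ and $\K=\{\text{law of }Y\}$. Under (C3), let $D$ be the null tie set and $\K=\{0\}$; at levels $x\ge\sup_\H\E[H]$ the test $1$ is optimal. In each case $J=0$.
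\end{remark}

Define the \emph{gap} of a problem as the infimum of those $\Delta>0$ for which $V_1(x+\Delta)\ge V(x)-\Delta$ at all levels $x>0$. Let $\mathrm{Gap}(\delta,N)$ be its supremum over all problems whose canonical family has type $(\delta,N)$.

\begin{corollary}\label{cor:rates}
For all $\delta\in[0,1]$ and all profiles $N$,
\[
cJ(\delta,N)\le\mathrm{Gap}(\delta,N)\le CJ(\delta,N).
\]
As $\delta\downarrow0$, this gives the following orders, with constants depending only on $d$ or $p$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
$N(\eps)$ & order of $\mathrm{Gap}(\delta,N)$\\ \hline
$\lfloor\eps^{-d}\rfloor$, \ $d>0$ & $\delta^{(d+2)/(2d+2)}$\\ \hline
$\lfloor\exp(\eps^{-p})\rfloor$, \ $0<p<1$ & $\sqrt\delta\,(\log(1/\delta))^{-(1-p)/(2p)}$\\ \hline
$\lfloor\exp(\eps^{-1})\rfloor$ & $\sqrt\delta\,\log(1/\delta)$\\ \hline
$\lfloor\exp(\eps^{-p})\rfloor$, \ $p>1$ & $\delta^{1/(1+p)}$\\ \hline
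\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
The two inequalities follow from parts (i) and (iii) of the theorem, since $V_1$ is non-decreasing.

Suppose that $N(\eps)=\lfloor(R/\eps)^d\rfloor$ with $R\ge1$, and put $\eps_*=(\delta R^d)^{1/(d+1)}$. The substitution $\eps=\eps_*t$ gives
\begin{equation}\label{eq:param}
J(\delta,N)\le\sqrt{\delta\eps_*}\int_0^\infty\sqrt{t^{-1}\log_+(et^{-d-1})}\,dt=C_d\,R^{\frac d{2d+2}}\,\delta^{\frac{d+2}{2d+2}} .
\end{equation}
For $R=1$, the integrand of \eqref{eq:J} is at least $c\sqrt{\delta/\eps_*}$ on $(0,\eps_*)$, which gives the reverse bound.

For the exponential profiles, let $\eps_*$ solve $\delta\exp(\eps_*^{-p})=\eps_*$. It has order $(\log(1/\delta))^{-1/p}$. The logarithm in \eqref{eq:J} vanishes for $\eps\ge e\eps_*$. It is at most $2\eps^{-p}$ for $\eps\ge\delta$, and at least $(1-2^{-p})\eps^{-p}$ for $\eps\le\eps_*/2$. Hence $J$ has the order of $\int_0^{\eps_*}\min\{1,\sqrt{\delta\eps^{-1-p}}\}\,d\eps$. Splitting this integral at $\delta^{1/(1+p)}$ gives the last three rows.
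\end{proof}

For comparison, rounding the atoms independently leaves fluctuations of order $\sqrt\delta$ already for one uniform measure and the test $1/2$. The first two rows are of smaller order.

\begin{remark}
When $J=0$ but $\K$ is infinite, an optimal pure test need not exist; see Appendix~\ref{app:attain}.
\end{remark}

\section{Outperformance Portfolio Optimization with Several Priors}\label{sec:fin}

\subsection{The Error in the Dual Representation}
Let $(\F_t)_{0\le t\le T}$ satisfy the usual conditions, with $\F_0$ trivial and $\F_T=\F$. The discounted price $S$ is a locally bounded semimartingale. We assume that the convex set $\mathcal Z$ of densities of equivalent local martingale measures is non-empty. The set $\mathcal A(x)$ consists of the predictable $S$-integrable strategies $\pi$ whose wealth $X^{x,\pi}=x+\int\pi\,dS$ stays non-negative. The benchmark $F\ge0$ has super-hedging price $F_0:=\sup_{Z\in\mathcal Z}\E[ZF]$, assumed to lie in $(0,\infty)$.

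Let $\mathcal M$ be a non-empty family of probability measures that are absolutely continuous with respect to $\P$. Set
\begin{equation}\label{eq:GH}
\G:=\{d\mathbb M/d\P:\mathbb M\in\mathcal M\},\qquad \H:=\{ZF/F_0:Z\in\mathcal Z\}.
\end{equation}
For $x>0$, the outperformance value and the dual value are
\begin{align*}
\widetilde V(x)&:=\sup_{\pi\in\mathcal A(x)}\inf_{\mathbb M\in\mathcal M}\mathbb M\{X^{x,\pi}_T\ge F\},\\
W(x)&:=\inf\big\{xa+\E[(G-aZF)^+]:\ a\ge0,\ G\in co(\G),\ Z\in\mathcal Z\big\}.
\end{align*}
For $\mathcal M=\{\P\}$, Theorem 3.5 of \cite{LSY13} gives two sufficient conditions for $\widetilde V=W$. The following reduction is standard \cite{FL99,CK01,LSY13}.

\begin{proposition}\label{prop:red}
For the pair \eqref{eq:GH}, we have $\widetilde V(x)=V_1(x/F_0)$ and $W(x)=V(x/F_0)$.
\end{proposition}
\begin{proof}
The super-hedging theorem \cite{DS94,Kra96} states that a claim $\xi\ge0$ is dominated by $X_T^{x,\pi}$ for some $\pi\in\mathcal A(x)$ if and only if $\sup_Z\E[Z\xi]\le x$. Take $\xi=FI_A$. Then $A$ is contained in a success event, up to a null set, exactly when $I_A\in\mathcal X_{x/F_0}$. This proves the first identity.

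For the second, consider $xa+\E[(G-U)X]$ as a function of $X\in\mathcal X$ and of $(G,a,U)$ in the convex set $\{(G,a,aZF):G\in co(\G),a\ge0,Z\in\mathcal Z\}$. It is affine and continuous in each argument, and $\mathcal X$ is convex and weak$^*$ compact. By the minimax theorem \cite{Sio58}, its sup-inf equals its inf-sup. The former is $V(x/F_0)$ and the latter is $W(x)$.
\end{proof}

In the \emph{symmetric binomial market}, $\P$ is uniform on $\Omega=\{-1,1\}^T$, the price is $S_t=\prod_{i\le t}(1+\omega_i/2)$, and the filtration is generated by $S$. Here $\mathcal Z=\{1\}$.

\begin{theorem}\label{thm:fin}
If a family of type $(\delta,N)$ represents the pair \eqref{eq:GH} on $\Omega$, then
\[
0\le W(x)-\widetilde V(x)\le C\Big(1+\frac{F_0}x\Big)J(\delta,N),\qquad x>0 .
\]
Conversely, let $\delta\in(0,1]$ and let $N$ be a profile. There are a symmetric binomial market with $F=1$, a finite set of priors, and $x\in[1/4,1/2]$, such that the canonical family has type $(\delta,N)$ and $W(x)-\widetilde V(x)\ge cJ(\delta,N)$.
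\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:red} and Theorem~\ref{thm:main}(ii). For the converse, identify the $2^T$ points in Theorem~\ref{thm:main}(iii) with the paths of the tree, and take the priors $G\,d\P$, $G\in\G$.
\end{proof}

\subsection{A Binomial Model with Parameter Uncertainty}
Consider the symmetric binomial market with priors $\mathbb M_\theta$, $\theta\in[0,1]^d$. Under $\mathbb M_\theta$, the conditional probability of an upward move at time $t$ is $p_t(\theta,\omega_1,\dots,\omega_{t-1})$. Both $p_t$ and the benchmark may depend on the whole path.

\begin{corollary}\label{cor:bin}
Suppose that each $p_t$ takes values in $[1-\rho,\rho]$, where $1/2\le\rho<1$, and is $1$-Lipschitz in $\theta$ for the maximum norm. Suppose also that $F\le\gamma F_0$, where $\gamma\rho^T\le1$. Then
\[
0\le W(x)-\widetilde V(x)\le C_d\Big(1+\frac{F_0}x\Big)\,T^{\frac d{2d+2}}\,(\gamma\rho^T)^{\frac{d+2}{2d+2}},\qquad x>0 .
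\]
\end{corollary}
\begin{proof}
Necessarily $\gamma\ge1$, so all atoms of the canonical family weigh at most $\gamma\rho^T$. Coupling the moves one at a time gives $\|\mathbb M_\theta-\mathbb M_{\theta'}\|\le2T\|\theta-\theta'\|_\infty$. The covering numbers are therefore at most $1+\lceil T/\eps\rceil^d\le(3T/\eps)^d$. Apply Theorem~\ref{thm:fin} and \eqref{eq:param}.
\end{proof}

\begin{remark}
The same bound holds in an incomplete variant. Let $\theta$ be the value of a non-traded factor $\vartheta$ that is revealed at time $1/2$ and is independent of the moves under $\P$. Keep $F$ as above. Each prior may give $\vartheta$ any law that is absolutely continuous with respect to its $\P$-law, and gives the moves the conditional law $\mathbb M_\vartheta$. Now $\mathcal Z$ consists of all positive $\sigma(\vartheta)$-measurable densities and need not be totally bounded. Nevertheless, the family used in Corollary~\ref{cor:bin} represents the problem, with $\B=\sigma(\vartheta)$ and $Y$ the sequence of moves.
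\end{remark}

\section{Conclusions and Extensions}\label{sec:concl}
The integral \eqref{eq:J} gives the exact order of the worst-case loss from using pure tests, for every atom size and every entropy profile. It also bounds the error of the dual formula for the outperformance probability.

The lower bound concerns the worst problem of a given type. An individual problem may have a much smaller gap, and the upper bound is informative only when a small representing family is available. We have not produced such a family for stochastic volatility models. Nor have we determined the sharp dependence on the level as $x\to0$.

\appendix
\section{Appendix}

\subsection{A Lemma on Random Signs}
The next lemma is a blockwise form of the usual probabilistic lower bound in discrepancy theory; compare \cite{Spe85}.

\begin{lemma}\label{lem:signs}
Let a set of $n\ge1$ points be partitioned into blocks $B$, and put $\varrho:=\sum_B\sqrt{|B|}$. There are vectors $v^1,\dots,v^{96n}\in\{-1,1\}^n$ such that, for every $s\in\{0,1\}^n$, some $v$ among them satisfies
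\[
\sum_B\Big|\sum_{j\in B}v_j(s_j-\beta)\Big|\ge\frac\varrho{28}\qquad\text{for all }\beta\in[1/4,3/4].
\]
\end{lemma}
\begin{proof}
Fix $s$ and let $v$ be uniformly random. Let $a_B$ and $a'_B$ be the sums of $v_j$ over the points of $B$ with $s_j=1$ and $s_j=0$, respectively. The inner sum equals $(1-\beta)a_B-\beta a'_B$. Its absolute value is at least $\zeta_B/4$, where
\[
\zeta_B:=(|a_B|+|a_B'|)\,I_{\{a_Ba_B'\le0\}} .
\]
A sum of $q$ random signs has second moment $q$ and fourth moment at most $3q^2$. By H\"older's inequality, its mean absolute value is at least $\sqrt{q/3}$. Since $a_B$ and $a_B'$ are independent and symmetric,
\[
\E[\zeta_B]\ge\tfrac12\E|a_B+a_B'|\ge\sqrt{|B|/12},\qquad \E[\zeta_B^2]\le2|B| .
\]
Thus $\zeta:=\sum_B\zeta_B$ satisfies $\E[\zeta]\ge\varrho/\sqrt{12}$ and $\E[\zeta^2]\le2\varrho^2$. The Paley--Zygmund inequality yields
\[
\P\{\zeta\ge\varrho/7\}\ge\P\{\zeta\ge\E[\zeta]/2\}\ge1/96 .
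\]
The probability that $96n$ independent vectors all fail for this $s$ is at most $e^{-n}<2^{-n}$. A union bound over $s$ completes the proof.
\end{proof}

\subsection{Examples for Theorem \ref{thm:main}(iii)}\label{app:lower}
In each case below we take $\H=\{1\}$, and find $x\in[1/4,1/2]$ and $\eta\ge cJ$ with $V_1(x+\eta)\le x-\eta$. This suffices, because $V_1$ is non-decreasing and the constant test gives $V(x)\ge x$.

\medskip\noindent\textbf{Case 1: $\delta=0$.}
Here $J=\chi\le1$. On $[0,1]$ with Lebesgue measure, let $\G$ consist of the densities with $|G-1|\le\chi$. The canonical family has type $(0,N)$, since one ball covers it for $\eps\ge\chi$ and $N(\eps)=\infty$ for $\eps<\chi$. Take $x=1/2$ and $\eta=\chi/10$, and let $a=\P(A)\le1/2+\eta$. If $a<1/2-\eta$, use $G=1$. Otherwise $G=1-\chi(I_A-a)$ gives
\[
\E[GI_A]=a-\chi a(1-a)\le a-2\eta\le1/2-\eta .
\]

\medskip
In the remaining cases $\delta>0$, and we use the notation of \eqref{eq:dyadic}. Let $M$ be the power of two with $2/\delta\le M<4/\delta$, and let $\P$ be uniform on a set $\Omega$ of $M$ points.

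\medskip\noindent\textbf{Case 2: $k_1\le10$.}
By Lemma~\ref{lem:dyadic} and \eqref{eq:aux}, we have $J\le2^{12}\delta$. Take $\G=\{1\}$, $x=1/2-1/(2M)$ and $\eta=1/(4M)>\delta/16$. Then $V_1(x+\eta)=1/2-1/M\le x-\eta$.

\medskip\noindent\textbf{Case 3: $k_1\ge11$.}

\emph{The blocks.} Put $t=2^{k_1-1}$. Then $t\delta<1$, and $N_k\ge N_{k_1-1}>t$ for all $k<k_1$. Set $R_{k_1}=0$ and, for $10\le k<k_1$,
\[
R_k:=\min\big\{2^{k_1},\lceil\log_2(N_k/t)\rceil\big\},\qquad r_k:=\min\{R_k-R_{k+1},\,2^{k-10}\}.
\]
The $r_k$ are non-negative integers, and $r_{k_1-1}\ge1$. For each $k$ with $r_k\ge1$, reserve a set $\Omega_k$ of $2^{k-10}$ points and split it into $r_k$ blocks, each of size at least $2^{k-11}/r_k$. If $r_k=0$, let $\Omega_k$ be empty. These sets can be chosen disjoint, since their total size $n$ satisfies $n<2^{k_1-10}<M/1024$. Let $\Omega'$ be their union.

The quantity $\varrho$ of Lemma~\ref{lem:signs} satisfies
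\begin{equation}\label{eq:rho}
\varrho\ge\sum_{10\le k<k_1}\sqrt{2^{k-11}r_k}\ge c\,2^{k_1/2}.
\end{equation}
We claim that $\Sigma\le C\varrho$. For $10\le k<k_1$, we have $1+\ell_k\le\log(N_k/t)+k_1-k$ and
\[
\min\{2^k,\log(N_k/t)\}\le\min\{2^k,R_k\}\le\sum_{k\le l<k_1}\min\{2^l,R_l-R_{l+1}\}\le2^{10}\sum_{k\le l<k_1}r_l .
\]
Hence $h_k\le2^{k/2}\big(32\sum_{l\ge k}\sqrt{r_l}+\sqrt{k_1-k}\big)$. We sum over $k$, exchange the order of summation, and use \eqref{eq:aux} and \eqref{eq:rho}. This gives
\begin{equation}\label{eq:Srho}
\Sigma\le2^{10}+C\sum_l\sqrt{2^lr_l}+C2^{k_1/2}\le C\varrho .
\end{equation}

\emph{The alternatives.} Take the vectors $v^1,\dots,v^{96n}$ of Lemma~\ref{lem:signs} on $\Omega'$. Let $\mathcal V$ consist of all vectors obtained from one of them by reversing the signs on some collection of blocks. Define $\G:=\{G_v:v\in\mathcal V\}$, where
\[
G_v(j):=1+v_j\quad(j\in\Omega'),\qquad G_v(j):=1-\frac1{M-n}\sum_{i\in\Omega'}v_i\quad(j\notin\Omega').
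\]
These are probability densities bounded by $2$, so all atoms weigh at most $2/M\le\delta$. Moreover,
\[
\E|G_v-G_{\bar v}|\le\frac2M\|v-\bar v\|_1\le\delta\|v-\bar v\|_1 ,
\]
and this also holds for $\bar v=0$, with $G_0=1$.

\emph{The covering numbers.} If $\eps\ge t\delta$, the ball around $1$ covers the canonical family, because $n\le t$. Otherwise, let $k\ge10$ be least with $\eps\le2^k\delta$. Then $k<k_1$ and $N(\eps)\ge N_k$. As centers, take $1$ and those $G_v$ obtained by reversing only blocks in the sets $\Omega_l$ with $l\ge k$. There are at most $R_k$ such blocks. The number of centers is therefore at most
\[
1+96n\,2^{R_k}\le1+96\cdot2^{k_1-10}\cdot\frac{2N_k}t=1+\frac38N_k\le N_k .
\]
If $k=10$, every member of the family is a center. If $k>10$, every member is within distance $2\delta\sum_{10\le l<k}2^{l-10}<2^{k-1}\delta<\eps$ of a center. The canonical family thus has type $(\delta,N)$.

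\emph{The pure value.} Take $x=1/2$ and $\eta=\varrho/(56M)$. Then $\eta<1/8$ because $\varrho\le n$. Also $\eta\ge c\delta\Sigma\ge cJ$, by \eqref{eq:Srho} and Lemma~\ref{lem:dyadic}. Let $\P(A)\le1/2+\eta$. Since $\mathcal V=-\mathcal V$ and $G_v+G_{-v}=2$, we have $\min_v\E[G_vI_A]\le\P(A)$. We may therefore assume that $\P(A)\ge1/2-\eta$.

The number $\beta:=|A\setminus\Omega'|/(M-n)$ differs from $\P(A)$ by at most $n/M<1/8$, so $\beta\in[1/4,3/4]$. By the definition of $G_v$,
\[
\E[G_vI_A]=\P(A)+\frac1M\sum_B\sum_{j\in B}v_j\big(I_A(j)-\beta\big).
\]
Choose the vector that Lemma~\ref{lem:signs} provides for $s=I_A|_{\Omega'}$, and reverse every block whose sum is positive. The resulting $v\in\mathcal V$ satisfies
\[
\E[G_vI_A]\le\P(A)-\frac{\varrho}{28M}=\P(A)-2\eta\le\frac12-\eta .
\]
This proves Theorem~\ref{thm:main}(iii). \qed

\subsection{On the Existence of an Optimal Pure Test}\label{app:attain}
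\begin{example}
Let $\P$ be the standard normal law on $\R$. Let $\G=\H$ consist of the $\P$-densities of the normal laws with variance one and mean in $[0,1]$. The canonical family is atomless and totally bounded, so Theorem~\ref{thm:main}(ii) gives $V_1(x)=V(x)=x$ for $0<x<1$. An optimal test has expectation exactly $x$ under each of these laws. By the classical completeness of the normal location family, it equals $x$ almost surely. Hence no pure test is optimal.
\end{example}

\end{document}
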